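# Lower Bounds on the Computational and Statistical Tradeoffs of Rank-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-breaking learns the Plackett–Luce model from rankings with ties by cutting each observation into relations in which at most $M$ items are preferred to some others. The order $M$ controls the cost. Khetan and Oh analyzed one such scheme, which discards every tied group of more than $M$ items, and left open lower bounds that depend on $M$. We prove two. First, we determine all consistent weighted rank-breakings that treat the items symmetrically, and deduce that none of order $M$ has smaller asymptotic variance than theirs, in any direction. Second, we drop both consistency and symmetry. Suppose users report an unordered top set containing a constant fraction of the $d$ items, and the dynamic range is a large enough constant. Then every rank-breaking of order $M\le cd$ has worst-case entrywise error $\Omega(1/M)$, even with unlimited data. A subsampling scheme attains $O(1/M)$.

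## 1 Introduction

Preference data are often tied. A user who awards stars, or submits a shortlist, orders groups of items but not the items within a group. The likelihood of such an observation is a sum over all the hidden orders. Khetan and Oh (2016a) control this sum with a hierarchy of estimators indexed by an order $M$, and bound the error at each level. Their lower bound does not involve $M$. It therefore leaves open whether the accuracy lost at small $M$ is the price of the order, or of a poor choice of relations and weights. They also ask how bias trades against variance when inconsistent choices are allowed. We address both questions.

**Problem formulation.** There are $d$ items, with utilities $\theta^*$ in
$$\Omega_b=\Big\{\theta\in\mathbb R^d:\ \sum_i\theta_i=0,\ \|\theta\|_\infty\le b\Big\}.$$
Each of $n$ independent users is offered a set of $\kappa$ items, drawn from a fixed distribution. We assume that the graph joining items that can be offered together is connected. Under the Plackett–Luce (PL) model, the user draws independent exponential variables $Y_i$ with rates $\lambda_i=e^{\theta_i}$ and ranks the offered items by increasing $Y_i$.

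The positions $1,\dots,\kappa$ are divided into consecutive *blocks* of fixed sizes $m_1,\dots,m_{\ell+1}$. We observe the ordered partition that records which items fall in each block. In the *top-set scenario*, $\kappa=d$ and there are two blocks, of sizes $m$ and $d-m$.

**Generalized rank-breaking.** An *edge* $e=(T,B)$ is a pair of disjoint nonempty sets of items. We write $\mathbb P_\theta(e)$ for the probability that all of $T$ is ranked above all of $B$. It is a sum of $|T|!$ terms. For $a\le\ell$, let $e_a$ be the edge from the items in block $a$ to all later items. The likelihood of an observation is $\prod_a\mathbb P_\theta(e_a)$. The order-$M$ generalized rank-breaking (GRB) of Khetan and Oh keeps only the factors with $m_a\le M$.

A large block implies many edges with small top sets, all of which GRB ignores. One might hope that a suitable weighting of them would recover some of the lost information.

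**Contribution.** We classify the consistent, label-symmetric weightings of every order (Theorem 3.1). From this we derive a Cramér–Rao bound for order $M$, which GRB attains exactly, on every connected design (Theorem 4.2). In this class, large blocks can be used only at the cost of bias. In the top-set scenario, we show that the smallest achievable worst-case bias is of order $1/M$ (Theorems 4.1 and 4.3).

### 1.1 Related work

Azari Soufiani et al. (2013, 2014) characterized the consistent unweighted *pairwise* breakings, and Zhao and Xia (2018) the weighted ones. These are the closest precedents for Theorem 3.1, and we borrow their induction on the number of items. Their results do not cover edges with more than two items, whose biases can have either sign and might cancel. Khetan and Oh (2016b) choose weights within the consistent pairwise family. Han and Xu (2023) compare the asymptotics of the full, marginal and pairwise likelihoods. The lower bounds of Hajek et al. (2014) and Khetan and Oh (2016a) place no restriction on computation.

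An edge probability is also the marginal likelihood of a tie in Cox regression (Kalbfleisch and Prentice, 1973), and can be written as a one-dimensional integral. Ma et al. (2021) use this integral to approximate it in polynomial time. Our lower bounds accordingly concern rank-breaking, and not all algorithms. Our upper bound uses subsampling, an idea familiar from nested case-control designs.

## 2 Weighted rank-breaking

A *rank-breaking* is a rule that assigns a weight $w(\mathcal P;e)\ge0$ to each edge $e$ implied by an ordered partition $\mathcal P$. We exclude the rule that is identically zero. Given observations $\mathcal P_1,\dots,\mathcal P_n$, the estimate is
$$\widehat\theta\in\arg\max_{\theta\in\Omega_b}\mathcal L(\theta),\qquad \mathcal L(\theta)=\sum_{j=1}^n\sum_e w(\mathcal P_j;e)\log\mathbb P_\theta(e).\tag{1}$$
We use the following terms.

- The rule has *order* $M$ if it gives zero weight to all edges with $|T|>M$.
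- It is *neutral* if it commutes with relabeling of the items.
- It is *consistent* if every choice of maximizers converges in probability to $\theta^*$, for all $\theta^*$ in some nonempty relatively open subset of $\Omega_b$.

GRB and the usual pairwise breakings are neutral. In a *randomized* rank-breaking, one of finitely many rules is drawn independently for each user. Rules are deterministic unless stated otherwise.

Problem (1) is a concave maximization, by the following fact. Khetan and Oh checked its sign pattern for $|T|\le3$ and expected it to hold in general.

**Remark 2.1.** *The off-diagonal entries of $\nabla^2\log\mathbb P_\theta(e)$ are nonnegative, and those between $T$ and $B$ are positive. Its rows sum to zero, so its negative is a graph Laplacian.*

**Notations.** We write $\lambda(U)=\sum_{i\in U}\lambda_i$, $\mathbf 1_U$ for the indicator vector of $U$, and $\partial_i=\partial/\partial\theta_i$. A dagger denotes the pseudoinverse, and $\Pi$ is the projection onto $\mathbf 1^\perp$. The gradient of one user's term in (1) is $\psi$. The weights are *unbiased* if $\mathbb E_\theta\psi(\theta)=0$ for every $\theta$ and every offer set. Positive constants $c,C$ may change from line to line.

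## 3 Consistent rank-breaking

A neutral rule can be described by positions. Let $I,J\subseteq[\kappa]$ be nonempty with $\max I<\min J$. Write $w(I,J)$ for the weight of the edge from the items in positions $I$ to the items in positions $J$. Because only the ordered partition is observed:

- **(O1)** $w(I,J)=0$ unless $\max I$ and $\min J$ lie in different blocks;
- **(O2)** a nonzero weight is unchanged when positions are permuted within blocks.

**Theorem 3.1.** *A neutral rank-breaking is consistent if and only if*
$$w(I,J)=\omega(|I|,|J|,\min I)\tag{2}$$
*for some function $\omega$. In that case it is consistent at every $\theta^*\in\Omega_b$.*

Thus the weight may depend on the position of the best item of an edge, but on no other position. In particular, the biases of edges of different sizes never cancel. Restricting to $|I|=|J|=1$ recovers Theorem 6 of Zhao and Xia (2018).

## 4 Main Results

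### 4.1 Upper bound on the achievable error

In the top-set scenario with $M<m$, GRB discards all the data. We propose instead the following *subsampled rank-breaking*. Set
$$s=\lceil M(d-m)/m\rceil,\qquad N=\min\{\lfloor m/M\rfloor,\lfloor (d-m)/s\rfloor\}.$$
For each user, draw uniformly $N$ disjoint $M$-subsets of the top set and $N$ disjoint $s$-subsets of its complement. Pair them into $N$ edges of weight one.

**Theorem 4.1.** *In the top-set scenario, let $0<p\le1/2$, $pd\le m\le(1-p)d$ and $M\le m$. There is a constant $C=C(p,b)$ such that, for every $\theta^*\in\Omega_b$, subsampled rank-breaking satisfies*
$$\frac1d\,\mathbb E\|\widehat\theta-\theta^*\|_2^2\le C\Big(\frac1{M^2}+\frac1n\Big)\qquad\text{for } n\ge C\log d,$$
*and $\limsup_{n\to\infty}\|\widehat\theta-\theta^*\|_\infty\le C/M$ almost surely.*

### 4.2 Lower bounds on computationally limited estimators

We first return to general designs and block sizes. Define
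$$\zeta_a=\nabla\log\mathbb P_{\theta^*}(e_a),\qquad \zeta=\sum_{a\le\ell:\,m_a\le M}\zeta_a,\qquad \mathcal I_M=\mathbb E\,\zeta\zeta^\top,\qquad p_M=\sum_{a\le \ell:\,m_a\le M}m_a .$$
The matrix $\mathcal I_M$ is the Fisher information carried by the small blocks.

**Theorem 4.2.** *If $p_M=0$, no neutral rank-breaking of order $M$ is consistent. Otherwise, let $\|\theta^*\|_\infty<b$. Every consistent neutral rank-breaking of order $M$ satisfies $\sqrt n(\widehat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$ with*
$$\Sigma\succeq\mathcal I_M^\dagger,$$
*and equality holds for order-$M$ GRB. Consequently,*
$$\liminf_{n\to\infty}n\,\mathbb E\|\widehat\theta-\theta^*\|_2^2\ \ge\ \operatorname{Tr}\mathcal I_M^\dagger\ \ge\ \frac{(d-1)^2}{p_M}.\tag{3}$$
*If $\kappa=d$ and neutrality is dropped, consistency still requires $p_M>0$, and the spectral norms satisfy $\|\Sigma\|\ge\|\mathcal I_M^\dagger\|$ at $\theta^*=0$.*

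The second bound assumes neither consistency nor neutrality.

**Theorem 4.3.** *For each $0<p\le1/2$ there are $b_0,c>0$ with the following property. In the top-set scenario, let $pd\le m\le(1-p)d$, $b\ge b_0$ and $M\le cd$. For every rank-breaking of order $M$, possibly randomized, there are $\theta^*\in\Omega_b$ and $K<\infty$ such that, for all $n$,*
$$\mathbb P_{\theta^*}\Big(\|\widehat\theta-\theta^*\|_\infty\ge \frac cM\Big)\ge1-\frac Kn .$$
*For deterministic rules, $K$ depends only on $d$ and $p$.*

The last sentence shows that tuning deterministic weights to the sample size does not remove the error.

### 4.3 Computational and statistical tradeoff

**Blocks of growing size.** In the canonical example of Khetan and Oh, $\kappa=d$ and $m_a=a$. For $M\le\ell$, they prove that order-$M$ GRB has squared error $O(d\log d/(nM^2))$ per item. Here $p_M=M(M+1)/2$. By (3), every consistent neutral rule of order $M$ has mean squared error $\Omega(d/(nM^2))$ per item as $n\to\infty$. Their dependence on $M$ is therefore optimal in this class.

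**One large block.** In the setting of Theorem 4.3, let $\varepsilon$ be small, with $\varepsilon\ge C/d$. The least order that achieves worst-case entrywise error $\varepsilon$ is $\Theta(1/\varepsilon)$. Direct summation then costs $O(M!\,d)$ per user, with $M$ independent of $d$. GRB needs $M\ge pd$ before it can use these data at all.

The lower bound of Theorem 4.3 is entrywise and needs $b\ge b_0$. We do not know whether the same rate is necessary for small $b$, or for the error averaged over items.

## 5 Proofs

### 5.1 Proof of Remark 2.1

Let $z=\lambda(B)$. Conditioning on $\min_{l\in B}Y_l$ gives the known formula
$$\mathbb P_\theta(e)=z\int_0^\infty e^{-zx}\prod_{i\in T}(1-e^{-\lambda_ix})\,dx .\tag{4}$$
Let $X$ have density proportional to the integrand. This is the law of $\min_BY$ given that $T$ is ranked above $B$. Given also the order within $T$, it is a sum of $|T|+1$ independent exponentials. Their rates lie in $[z,z+\lambda(T)]$, and one equals $z$. Hence
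$$\operatorname{Var}X\ge z^{-2},\qquad \mathbb EX\le(|T|+1)/z.$$

Put $\chi(y)=y/(e^y-1)$. On $[0,\infty)$ we have $\chi'<0$, and $\chi,\chi',\chi''$ are bounded. For distinct $i,i'\in T$ and distinct $l,l'\in B$, differentiating (4) gives
$$\partial_i\log\mathbb P_\theta(e)=\mathbb E\chi(\lambda_iX),\qquad \partial_l\log\mathbb P_\theta(e)=-\lambda_l(\mathbb EX-1/z).\tag{5}$$
The Hessian entries at $(i,i')$, $(i,l)$ and $(l,l')$ are, respectively,
$$\operatorname{Cov}\big(\chi(\lambda_iX),\chi(\lambda_{i'}X)\big),\qquad-\lambda_l\operatorname{Cov}\big(\chi(\lambda_iX),X\big),\qquad\lambda_l\lambda_{l'}(\operatorname{Var}X-z^{-2}).\tag{6}$$
These have the stated signs because $\chi$ is strictly decreasing. The row sums vanish by shift invariance. ∎

### 5.2 Proof of Theorem 3.1

**Sufficiency.** Fix a subset $A$ of the offer set and $1\le t<|A|$. By memorylessness, the ranking within $A$ is independent of $(\min_AY,\,Y_{A^c})$. It is therefore independent of the position of the best item of $A$. The edge from the best $t$ items of $A$ to the rest of $A$ has a score with mean zero, and under (2) its weight is independent of that score. Summing over $A$ and $t$ shows that (2) is unbiased, for any real $\omega$.

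By Remark 2.1 and connectivity, $\mathbb E\mathcal L/n$ is strictly concave on $\mathbf 1^\perp$. Its unique maximizer is thus $\theta^*$. Since $\mathcal L/n$ converges to it uniformly on $\Omega_b$, the rule is consistent.

**Necessity.** Uniform convergence and consistency imply $\mathbb E_\theta\psi(\theta)=0$ on an open set, where the expectation includes the offer set. This identity is rational in $\lambda$, so it holds for all $\theta$.

It also holds for each offer set separately. Let $F(x;x_1,\dots,x_{\kappa-1})$ be the mean gradient coordinate of an item of rate $x$, offered together with items of rates $x_1,\dots,x_{\kappa-1}$. By neutrality, $F$ is symmetric in these last arguments. In coordinate $i$ of the identity, fix $\lambda_i=x$ and draw the other rates independently from $\sum_lc_l\delta_{x_l}$. Averaging gives a homogeneous polynomial in $(c_l)$ that vanishes identically. Its coefficient of $c_1\cdots c_{\kappa-1}$ is a positive multiple of $F$, so $F=0$.

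We may now take the offer set to be $[\kappa]$. Let $W_e(\lambda)$ be the expected weight of the edge $e$. Unbiasedness is the rational identity
$$\sum_eW_e(\lambda)\,\nabla_\lambda\log\mathbb P(e)=0.\tag{7}$$
We study it at complex $\lambda$. Call a nonzero scalar multiple of $\lambda(U)-\lambda(U')$, with $U\ne U'$, a *trivial* factor. The denominators of $W_e$ and $\mathbb P(e)$ have only trivial factors.

**Lemma 5.1.** *If $e=(T,B)$ has $|T|\ge2$, the numerator of $\mathbb P(e)$ has a nontrivial irreducible factor $f$ that divides the numerator of no other $\mathbb P(e')$.*

Take a coordinate in which $f$ is not constant. The logarithmic derivative of $\mathbb P(e)$ has a simple pole along $f=0$, and no other edge contributes a pole there. So (7) forces $f$ to divide the numerator of $W_e$.

**Lemma 5.2.** *If this $f$ divides the numerator of $W_e$, then among pairs with $|I|=|T|$ and $|J|=|B|$, the weight $w(I,J)$ depends only on $\min I$.*

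Hence the weights with $|I|\ge2$ satisfy (2), and are unbiased on their own. Subtracting them leaves unbiased weights of order one.

**Lemma 5.3.** *Unbiased positional weights of order one satisfy (2).*

This completes the proof. ∎

### 5.3 Proof of Lemma 5.1

By (4), $\mathbb P(e)=z\,q_T(z)$, where $z=\lambda(B)$ and
$$q_T(z)=\sum_{U\subseteq T}\frac{(-1)^{|U|}}{z+\lambda(U)}=q_{T\setminus i}(z)-q_{T\setminus i}(z+\lambda_i)\qquad(i\in T).\tag{8}$$
The numerator, and hence each of its factors, is a polynomial in $\lambda_T$ and $z$.

**Edges that can share a factor.** Let $f$ be any nontrivial irreducible factor, and let $i\in T$ and $l\in B$. We claim that $f$ is not invariant under translation along any of $\mathbf 1_{\{l\}}$, $\mathbf 1_{\{i\}}$ and $\mathbf 1_{\{i\}}-\mathbf 1_{\{l\}}$.

By the Nullstellensatz, $f$ has a zero at which all subset sums are distinct. There $q_T$ and $q_{T\setminus i}$ are nonconstant functions of their argument. Invariance would make (8) vanish along a line through this zero. In the first direction, this contradicts the nonconstancy of $q_T$. In each of the other two, exactly one term on the right of (8) varies, which is again a contradiction.

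Suppose $f$ also belongs to $e'=(T',B')\ne e$. By the claim, the variables of $f$ are exactly those of $T\cup B$, so $T'\cup B'=T\cup B$. If $l\in B\cap B'$, choose $i\in B\triangle B'$. One edge makes $f$ invariant along $\mathbf 1_{\{i\}}-\mathbf 1_{\{l\}}$, and the other forbids this. The only remaining possibility is
$$B'\subseteq T,\qquad T'=(T\cup B)\setminus B'.\tag{9}$$

**Choice of the factor.** Label $T=\{1,\dots,t\}$. For small $\epsilon>0$, set $\lambda_1=1$, $\lambda_2=1+\epsilon$, and $\lambda_i=4^i$ for $3\le i\le t$. The consecutive poles $-\lambda_2$ and $-\lambda_1$ of $q_T$ both have residue $-1$, so $q_T$ has a zero $z^\circ$ between them. Set $\lambda_l=z^\circ/|B|$ for $l\in B$, and let $f$ be an irreducible factor vanishing at this point. No nonempty signed sum of $z^\circ,\lambda_1,\dots,\lambda_t$ is zero, so $f$ is nontrivial.

It suffices to show that $q_{T'}(\lambda(B'))$ has nonzero denominators and a nonzero value at this point, for each edge in (9).

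If $B'\ne\{1\}$, every denominator is at least $\lambda_2+z^\circ>0$. The integral in (4) then converges and its integrand has constant sign, so it is nonzero.

If $B'=\{1\}$, the term $U=B$ has denominator in $(-\epsilon,0)$. All other denominators are at least $1/|B|-\epsilon$. For small $\epsilon$, that term dominates. ∎

### 5.4 Proof of Lemma 5.2

Let $A=T\cup B$, $k=|A|$ and $O=[\kappa]\setminus A$. Write $\mu$ for the rates on $O$. By Lemma 5.1 and the Nullstellensatz, we can fix a zero $\lambda\in\mathbb C^A$ of $f$ at which all subset sums are distinct and $\mathbb P(e')\ne0$ for every other edge inside $A$. At this point $\mathbb P(e)=0$, and $W_e$ vanishes identically in $\mu$.

**An expansion of $W_e$.** For $x\in O$, let $u_x\in\{0,\dots,k\}$ count the items of $A$ ranked above $x$. When $T$ is ranked above $B$, the weight of $e$ is a function of $u$. By Möbius inversion it has the form $\sum_{v\le u}c(v)$, with the coordinatewise order.

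For positive rates, $\mathbb P(u_x\ge r\mid Y_A)=e^{-\mu_xY_{(r)}}$, where $Y_{(r)}$ are the order statistics of $Y_A$ and $Y_{(0)}=0$. Integrating over their exponential spacings gives the rational identity
$$W_e=\sum_vc(v)\Phi_v,\qquad \Phi_v=\sum_\pi\prod_{r=1}^k\frac{\lambda_{\pi(r)}}{\lambda(\pi[r,k])+\mu(\{x:v_x\ge r\})}.$$
Here $\pi$ ranges over the rankings of $A$ with $T$ first, and $\pi[r,k]=\{\pi(r),\dots,\pi(k)\}$.

If all $v_x\le1$, then $\Phi_v$ is a multiple of $\mathbb P(e)$ and vanishes at our point. We show that the remaining $\Phi_v$ are linearly independent functions of $\mu$. Then $c$ is supported on $\{0,1\}^O$, and the weight depends only on the set $\{x:u_x=0\}$. Any two position patterns with the same $\min I$ can be realized with the same such set, so the lemma follows.

**Partial fractions.** Encode $v$ by its distinct positive values $r_1<\dots<r_h$, where $r_h\ge2$, and the chain of sets $O_j=\{x:v_x\ge r_j\}$. Expanding in partial fractions in each $\mu(O_j)$ writes $\Phi_v$ as a combination of functions
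$$\prod_{j=1}^h\big(\mu(O_j)+\lambda(A_j)\big)^{-1},\tag{10}$$
with $A_j\subseteq A$ and $|A_j|\ge k-r_j+1$.

The functions (10), over all chains and all $(A_j)$, are linearly independent. Indeed, (10) is the Laplace transform of the density $\exp(-\sum_jx_j\lambda(A_j))$ on the cone $\{\sum_jx_j\mathbf 1_{O_j}:x_j>0\}$. Different chains give disjoint cones. On one cone, different $(A_j)$ give different exponentials.

**Triangularity.** Suppose there is a nontrivial linear relation among the remaining $\Phi_v$. Fix a chain that occurs in it. Among the $v$ that occur with this chain, choose one maximizing $\sum_jr_j$. Fix a ranking $\pi_0$ with $T$ first, and put $A_j=\pi_0[r_j,k]$. No other member of the relation contributes the corresponding term (10).

Let $D_0=A\setminus A_1$, $D_j=A_j\setminus A_{j+1}$ for $1\le j<h$, and $D_h=A_h$. Only rankings that list $D_0,\dots,D_h$ in this order contribute to the term. The residue for such a ranking is the product of the PL probabilities of its orders on the sets $D_j$, multiplied by $\prod_{j\ge1}\lambda(D_j)$. Summing over these rankings, the coefficient in $\Phi_v$ is
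$$\prod_{j=1}^h\lambda(D_j)\prod_{j=0}^h\mathbb P\big((T\cap D_j,\,B\cap D_j)\big),$$
where a factor with an empty side equals one. Since $r_h\ge2$, every $D_j$ is a proper subset of $A$. The coefficient is therefore nonzero by the choice of $\lambda$, a contradiction. ∎

### 5.5 Proof of Lemma 5.3

An edge of order one is determined by its set of positions $K$, so we write its weight as $w(K)$. We use induction on $\kappa$, the case $\kappa=2$ being trivial.

Send one rate to infinity. That item is first with probability tending to one, all scores remain bounded, and the scores of the edges it tops tend to zero. So the weights on subsets of $\{2,\dots,\kappa\}$ are unbiased for $\kappa-1$ items, and satisfy (2). It remains to show that $w(K)$ depends only on $|K|$ when $1\in K$.

**Inverting the expectation.** Extend $w$ to singletons by
$$w(\{a\})=-\sum_{|K|\ge2,\ \min K=a}w(K).$$
Let $K_A(y)$ be the set of positions occupied by $A$ when the vector $y$ is sorted increasingly. The unbiasedness equation for item 1 reads
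$$\sum_{A\ni1}\frac{\mathbb E\,w(K_A(Y))}{\lambda(A)}=0 .$$
After division by $\prod_i\lambda_i$, the left side is the Laplace transform on $\mathbb R_+^\kappa$ of
$$H(y)=\sum_{A\ni1}\int_0^{\min_Ay}w\big(K_A(y-x\mathbf 1_A)\big)\,dx .$$
Thus $H=0$ almost everywhere. Translating $y$ along $\mathbf 1$ changes only the upper limits. Differentiating in that direction gives
$$\sum_{A\ni1}w\Big(K_A\big(y-(\min\nolimits_Ay)\mathbf 1_A\big)\Big)=0\tag{11}$$
almost everywhere. The left side is locally constant off the hyperplanes $y_i=y_j$ and $y_i=y_j+y_l$, with distinct indices. So (11) holds everywhere off them.

**Crossing a hyperplane.** Let $1,r\in K$ with $2\le r<\kappa$ and $r+1\notin K$. We show, by induction on $|K|$, that replacing $r$ by $r+1$ preserves $w(K)$. Such moves connect all sets of a given size that contain 1.

Choose numbers
$$0=\xi_1<\dots<\xi_r=\xi_{r+1}<\dots<\xi_\kappa<R,$$
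otherwise generic. Put $y_i=R+\xi_i$ for $i\in K$ and $y_i=\xi_i$ for $i\notin K$. This point lies on exactly one of the hyperplanes, namely $y_r=y_1+y_{r+1}$.

When we cross it, the term of (11) indexed by $A$ can change only if $r\in A$, one of the items $1,r+1$ attains $\min_Ay$, and the other lies outside $A$. Since $1\in A$, item 1 must attain the minimum. This forces $A\subseteq K$. For each such $A$, the position set changes by one move of the kind under consideration. Proper subsets of $K$ contribute no change, by induction. Hence the term $A=K$ does not change either, which is the claim. ∎

### 5.6 Proof of Theorem 4.1

Constants depend on $p$ and $b$. Since $\|\widehat\theta-\theta^*\|_\infty\le2b$, we may assume that $M$, and hence $d$, is large. Note that $s\asymp M$ and $N\asymp d/M$. Let $T^*$ denote a user's top set, and let $e=(T,B)$ be one of the sampled edges.

**Lemma 5.4.** *For all items $i\ne l$, we have $\mathbb P(i\in T^*,\,l\notin T^*)\ge c$ and $|\mathbb E\,\partial_i\log\mathbb P_{\theta^*}(e)|\le C/d$.*

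**Curvature.** We claim that for all $\theta\in\Omega_b$, $i\in T$ and $l\in B$,
$$\partial_i\partial_l\log\mathbb P_\theta(e)\ge c/M.\tag{12}$$
By (6), this entry is $\frac12\lambda_l\,\mathbb E[(\chi(\lambda_iX')-\chi(\lambda_iX))(X-X')]$, where $X'$ is an independent copy of $X$. Given the order within $T$, the variable $X$ is log-concave with variance at least $c/M$. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). So $X$ has density at most $C\sqrt M$. Also $\mathbb EX\le C$. With probability at least $1/2$, therefore, $X,X'\le C$ and $|X-X'|\ge c/\sqrt M$. As $-\chi'$ is bounded below on compact intervals, (12) follows.

**Mean squared error.** For user $j$, let $Z_j$ be $1/M$ times the Laplacian of the union of the complete bipartite graphs on the $N$ sampled edges. These graphs are vertex-disjoint, so $\|Z_j\|\le C$. By Lemma 5.4, every pair has weight at least $cNM/d^2\ge c/d$ in $\mathbb EZ_j$. Thus $\mathbb EZ_j\succeq c\Pi$.

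We apply the matrix Chernoff bound (Tropp, 2012) on $\mathbf 1^\perp$. For independent positive semidefinite matrices of dimension at most $d$ and norm at most $C$, whose expected sum has least eigenvalue $\mu$, it states that the sum has least eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8C)}$. Together with (12) and Remark 2.1, this gives $-\nabla^2\mathcal L\succeq cn\Pi$ throughout $\Omega_b$, except with probability $de^{-cn}$.

On the good event, $\mathcal L(\widehat\theta)\ge\mathcal L(\theta^*)$ implies $\|\widehat\theta-\theta^*\|_2\le C\|\nabla\mathcal L(\theta^*)\|_2/n$. Each coordinate of $\psi(\theta^*)$ is bounded, by (5), and has mean $O(N/d)=O(1/M)$, by Lemma 5.4. Hence
$$\mathbb E\|\nabla\mathcal L(\theta^*)\|_2^2\le Cd\,(n^2/M^2+n).$$
The bad event adds at most $4b^2de^{-cn}\le C/n$ to the error per item. This proves the first claim.

**Entrywise error.** The estimate converges almost surely to the maximizer $\bar\theta$ of $\bar{\mathcal L}=\mathbb E\mathcal L/n$ over $\Omega_b$. All off-diagonal Hessian entries of $\bar{\mathcal L}$ are at least $c/d$. Suppose $\Delta=\bar\theta-\theta^*\ne0$, and let $i$ and $l$ index its largest and smallest entries. Then $\Delta_i>0>\Delta_l$, so it is feasible to lower $\bar\theta_i$ and raise $\bar\theta_l$. Integrating the Hessian from $\theta^*$ to $\bar\theta$ and using $\sum_j\Delta_j=0$, we obtain
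$$0\le(\partial_i-\partial_l)\bar{\mathcal L}(\bar\theta)\le C/M-c(\Delta_i-\Delta_l).$$
Thus $\|\Delta\|_\infty\le C/M$. ∎

### 5.7 Proof of Lemma 5.4

**The threshold.** Let $F(x)=\sum_j(1-e^{-\lambda_jx})$, and define $\tau\asymp1$ by $F(\tau)=m$. Put $\pi_j=1-e^{-\lambda_j\tau}$, and let $\xi$ be the $m$-th smallest $Y_j$. Hoeffding's inequality, applied to the number of $Y_j$ below $\tau\pm x$, gives
$$\mathbb P(|\xi-\tau|>x)\le2e^{-cd\min(x,1)^2}.$$
The first $m+1$ spacings are conditionally exponential with rates at least $cd$, so $\mathbb E\xi^4\le C$. It follows that $\mathbb E(\xi-\tau)^2=O(1/d)$. The first claim of the lemma follows by considering the event $\{Y_i<\tau/2,\ Y_l>2\tau\}$.

Let $\xi_j$ be the $m$-th smallest value when item $j$ is omitted. Then $j\in T^*$ exactly when $Y_j<\xi_j$, and $\mathbb E|\xi_j-\xi|^2=O(d^{-2})$. Hence
$$\mathbb P(j\in T^*)=\mathbb E(1-e^{-\lambda_j\xi})+O(1/d).$$
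Summing over $j$ gives $\mathbb EF(\xi)=F(\tau)+O(1)$. Since $F'(\tau)\asymp d$ and $|F''|\le Cd$, Taylor's theorem gives $\mathbb E(\xi-\tau)=O(1/d)$. Therefore $\mathbb P(j\in T^*)=\pi_j+O(1/d)$.

**Linear statistics.** Let $V=\sum_{j\in T^*}a_j$ with bounded coefficients. Changing one $Y_j$ changes $V$ by $O(1)$, so $\operatorname{Var}V=O(d)$ by the Efron–Stein inequality. Let $V_i$ be the same statistic for the top $m$ items other than $i$. It is independent of $Y_i$, and $V-V_i=O(1)$. By Cauchy–Schwarz,
$$\operatorname{Cov}(\mathbb I\{i\in T^*\},V)=\operatorname{Cov}(1-e^{-\lambda_i\xi_i},V_i)+O(1)=O(1).$$
So, given either $i\in T^*$ or $i\notin T^*$, the statistic $V$ has mean $\sum_j\pi_ja_j+O(1)$ and variance $O(d)$.

From now on, condition on one of the events $i\in T$ and $i\in B$. The edge is sampled without replacement, and $s/(d-m)=M/m+O(1/d)$. For bounded coefficients, $\sum_{j\in T}a_j+\sum_{j\in B}a_j'$ therefore has
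$$\text{mean }\ \frac Mm\sum_j\big(\pi_ja_j+(1-\pi_j)a_j'\big)+O(1)\quad\text{and variance }O(M).\tag{13}$$

**The variable $X$.** Given the edge, draw $X$ as in Section 5.1, and put
$$g(x)=x\lambda(B)-\sum_{j\in T}\chi(\lambda_jx).$$
Then $cM\le g'\le CM$ and $|g''|\le CM$. The identity
$$\pi_j\chi(\lambda_j\tau)=(1-\pi_j)\lambda_j\tau\tag{14}$$
and (13) give $\mathbb Eg(\tau)=O(1)$, $\mathbb Eg(\tau)^2=O(M)$ and $\operatorname{Var}g'(\tau)=O(M)$.

The density $h$ of $X$ satisfies $xh'=-gh$. Integration by parts yields
$$\mathbb Eg(X)=1,\qquad\mathbb E[(X-\tau)g(X)]=\mathbb E(2X-\tau)=O(1).$$
With $v=\mathbb E(X-\tau)^2$, the second identity gives
$$cMv\le\mathbb E[(X-\tau)(g(X)-g(\tau))]\le C+C\sqrt{Mv},$$
so $v=O(1/M)$. Expanding the first identity around $\tau$ gives $\mathbb E[g'(\tau)(X-\tau)]=O(1)$. Since $\operatorname{Cov}(g'(\tau),X)=O(1)$, we conclude that $\mathbb E(X-\tau)=O(1/M)$.

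By (5), the conditional mean score of item $i$ is $\chi(\lambda_i\tau)+O(1/M)$ given $i\in T$, and $-\lambda_i\tau+O(1/M)$ given $i\in B$. Removing the conditioning,
$$\mathbb E\,\partial_i\log\mathbb P_{\theta^*}(e)=\frac Mm\Big(\pi_i\chi(\lambda_i\tau)-(1-\pi_i)\lambda_i\tau+O(1/M)\Big).$$
By (14), this is $O(1/d)$. ∎

### 5.8 Proof of Theorem 4.2

By Theorem 3.1, $\psi=\sum\omega(t,s,r)\psi_{t,s,r}$, where $\psi_{t,s,r}$ sums the scores of all edges with $|I|=t$, $|J|=s$ and $\min I=r$. We first show that $\psi$ is uncorrelated with the score of every large block.

**Positions on which a term depends.** Let $\mathcal F_r$ be generated by the offer set and the first $r$ positions of the latent ranking. Given $\mathcal F_{r-1}$, the remaining items follow the PL model. The sufficiency part of Section 5.2 therefore gives $\mathbb E[\psi_{t,s,r}\mid\mathcal F_{r-1}]=0$.

For fixed $I$, the sum over $J$ involves only the set of items below position $\max I$, and not their order. So $\psi_{t,s,r}$ is $\mathcal F_{r'}$-measurable, where $r'=r$ if $t=1$ and $r'=\kappa-s$ if $t\ge2$.

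**Those positions avoid large blocks.** Suppose $\omega(t,s,r)\ne0$, so that $t\le M$. Let $r_0$ be the first position of the block containing $r$. By (O2), $\omega(t,s,r_0)\ne0$.

Apply (O1) to $I=[r_0,r_0+t-1]$, with $J$ the next $s$ positions. This shows that position $r_0+t-1$ ends a block. If $t\ge2$, we can keep $\min I=r_0$ and move $\max I$ to any position up to $\kappa-s$, so all these positions end blocks too. In both cases, every block meeting $[r,r']$ has size at most $t$ and is not the last block. In particular, $p_M>0$.

A block $a\le\ell$ with $m_a>M$ thus lies entirely before $r$ or entirely after $r'$. In the first case, $\zeta_a$ is $\mathcal F_{r-1}$-measurable. In the second, $\mathbb E[\zeta_a\mid\mathcal F_{r'}]=0$. Either way it is uncorrelated with $\psi_{t,s,r}$, and hence
$$\mathbb E\,\psi\zeta_a^\top=0\qquad\text{whenever }m_a>M.\tag{15}$$

**The variance bound.** We now use the classical projection argument for estimating equations (Godambe, 1960). Let $H=-\mathbb E\nabla\psi(\theta^*)$, which is positive definite on $\mathbf 1^\perp$, and put $u=H^\dagger\psi$. The usual Taylor expansion of $\nabla\mathcal L(\widehat\theta)=0$ gives asymptotic normality with $\Sigma=\mathbb Euu^\top$.

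Differentiating $\mathbb E_\theta\psi(\theta)=0$ and using (15), we find
$$H=\sum_a\mathbb E\psi\zeta_a^\top=\mathbb E\psi\zeta^\top.$$
So $\mathbb Eu\zeta^\top=\Pi$, the matrix $\mathcal I_M$ has rank $d-1$, and
$$0\preceq\operatorname{Cov}(u-\mathcal I_M^\dagger\zeta)=\Sigma-\mathcal I_M^\dagger .$$

GRB satisfies (2), because a pair $(I,J)$ that fills all positions from $\min I$ onward is determined by its sizes. For GRB, $\psi=\zeta$ and $H=\mathcal I_M$, so equality holds.

Each $\zeta_a$ is a conditional expectation of a sum of $m_a$ orthogonal single-choice scores, each with second moment at most one. Different $\zeta_a$ are orthogonal. Thus $\operatorname{Tr}\mathcal I_M\le p_M$, and (3) follows from Fatou's lemma and Cauchy–Schwarz.

**Without neutrality.** Let $\kappa=d$. Consistency implies unbiasedness as in Section 5.2. It also makes $H$ positive definite on $\mathbf 1^\perp$. Otherwise, by Remark 2.1, the weighted edges would not connect the items, and shifting one component would leave $\mathcal L$ unchanged. The estimate is thus asymptotically normal at $\theta^*=0$.

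Averaging the rule over all relabelings gives an unbiased neutral rule of order $M$. At $\theta^*=0$, this does not change $\mathbb E\langle\psi,\zeta_a\rangle$, which therefore vanishes for $m_a>M$ by (15). Consequently,
$$0<\operatorname{Tr}H=\operatorname{Tr}\big(H\,\mathbb Eu\zeta^\top\big)\le\operatorname{Tr}H\cdot\big(\|\Sigma\|\,\|\mathcal I_M\|\big)^{1/2}.$$
By symmetry $\mathcal I_M$ is a multiple of $\Pi$, and both remaining claims follow. ∎

### 5.9 Proof of Theorem 4.3

Let $\theta^{i,x}$ be the centered vector in which item $i$ has $x$ times the rate of every other item. We show that no weighting is accurate both near $x=2$ and near $x=L$, for a suitable constant $L$. Constants depend only on $p$.

For sizes $t,s\ge1$, put $k=t+s$ and
$$q(x)=\prod_{j=s}^{k-1}\frac j{j+x},\qquad D_{t,s}(x)=\sum_{j=s}^{k-1}\frac1{j+x},\qquad R_{t,s}(x)=\frac st\Big(\frac1{q(x)}-1\Big).$$
Under $\theta^{i,x}$, the probability that $i$ is not among the best $t$ of a set of $k$ items containing it is $q(x)$. By symmetry among the other items, an edge with these sizes satisfies
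$$\partial_i\log\mathbb P_{\theta^{i,x}}(e)=\begin{cases}\dfrac{s\,xD_{t,s}(x)}{t\,R_{t,s}(x)},& i\in T,\\[2mm]-xD_{t,s}(x),& i\in B.\end{cases}$$
Let $R_*=R_{m,d-m}$. Under $\theta^{i,y}$, each top set that omits $i$ has a common probability $\rho(y)$. Each top set containing $i$ has probability $\rho(y)R_*(y)$.

Let $w_{t,s}$ be the total expected weight of the edges with sizes $(t,s)$, summed over all possible top sets. Normalize the rule so that $\sum w_{t,s}\,sD_{t,s}(2)=1$. Summing over the choice of the special item gives
$$\sum_i\mathbb E_{\theta^{i,y}}\psi_i(\theta^{i,x})=x\rho(y)\,\Gamma(x,y),\qquad\Gamma(x,y)=\sum_{t,s}w_{t,s}\,sD_{t,s}(x)\Big(\frac{R_*(y)}{R_{t,s}(x)}-1\Big).\tag{16}$$
The next lemma gives one linear combination of these biases that is positive for all edge sizes at once.

**Lemma 5.5.** *There are an integer $L\ge4$ and constants $c_1,c_2>0$, depending only on $p$, and a number $\alpha\in[1,2L]$, depending only on $L,m,d$, such that for all $t\le M\le c_1d$ and all $s\ge1$,*
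$$\frac{D_{t,s}(L)}{D_{t,s}(2)}\Big(\frac{R_*(L)}{R_{t,s}(L)}-1\Big)-\alpha\Big(\frac{R_*(2)}{R_{t,s}(2)}-1\Big)\ge\frac{c_2}M .\tag{17}$$

On $[1,L]$, we have $R_{t,s}\ge1$, and $R_*$ is $C$-Lipschitz because $d-m\ge pd$. Also $D_{t,s}(L)\le D_{t,s}(2)$. For $\varepsilon=c/M$ with $c$ small enough, (17) therefore gives
$$\Gamma(L,Le^{-2\varepsilon})-\alpha\,\Gamma(2,2e^{2\varepsilon})\ge c_2/M-C\varepsilon\ge c_2/(2M).$$
So either $\Gamma(2,2e^{2\varepsilon})\le-c_2/(4\alpha M)$ or $\Gamma(L,Le^{-2\varepsilon})\ge c_2/(4M)$. Set $b_0=1+\log L$.

In the first case, (16) provides an item $i$ for which $\psi_i(\theta^{i,2})$ has negative mean under $\theta^*=\theta^{i,2e^{2\varepsilon}}$. Suppose $\|\widehat\theta-\theta^*\|_\infty<\varepsilon$. Then $\widehat\theta$ is in the relative interior of $\Omega_b$, so $\nabla\mathcal L(\widehat\theta)=0$. Moreover, $\widehat\theta_i-\widehat\theta_l>\log2$ for all $l\ne i$. By Remark 2.1, $\partial_i\mathcal L$ is a nonincreasing function of these differences. Hence
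$$\partial_i\mathcal L(\theta^{i,2})\ge0.$$
The left side is a sum of $n$ bounded i.i.d. variables with negative mean. By Chebyshev's inequality, this event has probability at most $K/n$.

The second case is the same, with $\theta^*=\theta^{i,Le^{-2\varepsilon}}$, the gradient evaluated at $\theta^{i,L}$, and the inequalities reversed.

For a deterministic rule, the normalization bounds all weights in terms of $d$. Choosing the extreme term in (16) bounds the mean away from zero in terms of $d$ and $p$. So $K$ depends only on these two parameters. ∎

### 5.10 Proof of Lemma 5.5

We drop the subscripts $t,s$. For integers $j\ge0$, the definition gives
$$R(j+1)-R(j)=z_1\cdots z_j,\qquad z_i=\frac{k+i-1}{s+i}.$$
Writing $z=z_1\ge1$, we obtain
$$R(2)=1+z,\qquad R(L)=\sum_{j=0}^{L-1}z_1\cdots z_j,\qquad z_i=z-\frac{(z-1)(i-1)}{s+i}.\tag{18}$$
Let $G(z)=\sum_{j<L}z^j$ and $z_*=d/(d-m+1)$. Taking $c_1$ small ensures $d\ge2/p$, so that $1+p/2\le z_*\le1/p$. By (18), $R_*(2)=1+z_*$ and $R_*(L)\ge G(z_*)-C/d$. Define
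$$r=\frac{D(L)}{D(2)},\qquad\gamma=\frac{G(z)}{R(L)}\ge1,\qquad u=\frac{G(z_*)}{G(z)},\qquad v=\frac{1+z_*}{1+z}.$$
The left side of (17) is at least $\Phi-C/d$, where
$$\Phi=r(\gamma u-1)-\alpha(v-1).$$
It suffices to prove $\Phi\ge c/M$ and then take $c_1$ small. Comparing the sums $D(L)$ and $D(2)$ term by term gives
$$\frac{s+2}{s+L}\le r\le\frac{k+1}{k+L-1}.\tag{19}$$

**Choice of $\alpha$.** Take $L$ even, so that $G(z)=(1+z)P(z)$ with $P(z)=\sum_{j<L/2}z^{2j}$. The function $1/P$ is convex on $[1,\infty)$. To see this, let $J$ take the even values in $[0,L-2]$ with probabilities proportional to $z^J$. Then $\mathbb EJ\ge(L-2)/2$, so
$$z^2P''/P=\mathbb EJ(J-1)\le(L-2)\mathbb EJ\le2(\mathbb EJ)^2=2(zP'/P)^2 .$$
The tangent at $z_*$ gives $P(z_*)/P(z)\ge1+\beta(z_*-z)$, where $\beta=P'(z_*)/P(z_*)\le(L-2)/z_*$. Multiplying by $v$ yields
$$u-1\ge\alpha(v-1),\qquad\text{with }\ \alpha=1+\beta(1+z_*)\in[1,2L].\tag{20}$$
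We split into two cases at $z_0=1+p/4$.

**The case $z<z_0$.** Here $u\ge L^{-1}(z_*/z_0)^{L-1}$, which grows exponentially in $L$. Also $r\ge1/L$ and $\alpha(v-1)\le2L/p$. Thus $\Phi\ge1$ once $L$ is large in terms of $p$.

**The case $z\ge z_0$.** We show that $r\gamma\ge1$ for large $L$. Now let $J\in\{0,\dots,L-1\}$ have probabilities proportional to $z^J$. By (18),
$$1/\gamma=\mathbb E\prod_{i\le J}(z_i/z),\qquad\mathbb P(J<L/2)=\frac1{1+z^{L/2}}\le z_0^{-L/2}.$$
Put $\eta=(L-2)/(s+L)$ and $a=(1-1/z_0)/8$. The product is always at most one, and by (18) it is at most $e^{-aL\eta}$ when $J\ge L/2$. Hence
$$1-1/\gamma\ge(1-z_0^{-L/2})(1-e^{-aL\eta}).$$
The right side is concave in $\eta$ and vanishes at zero. For large $L$, it exceeds $\eta$ at the largest possible value $\eta=1-3/(L+1)$. It is therefore at least $\eta$ on the whole range. By (19), $1/\gamma\le1-\eta\le r$.

Now (20) and (19) give
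$$\Phi\ge u(r\gamma-1)+1-r\ge1-r\ge\frac{L-2}{k+L-1}.$$
Finally, $k=(t-1)z/(z-1)\le Mz_0/(z_0-1)$, so $\Phi\ge c/M$. ∎
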